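\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathcal D}
\newcommand{\NN}{\mathcal N}
\newcommand{\Act}{\mathcal A}
\newcommand{\NF}{\widehat N_F}
\newcommand{\Oat}{\Omega_{\mathrm{at}}}
\newcommand{\Ona}{\Omega_{\mathrm{na}}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\dmu}{\,\mathrm d\mu}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{Slater conditions without convexity:\\ exact criteria for Lagrange multipliers in Lebesgue spaces\\ with pointwise and finitely many further constraints}
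\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimization problems in $L^p$, $1\le p\le\infty$, with a pointwise constraint $x(\omega)\in C(\omega)$ and finitely many linear constraints. For intervals $C(\omega)$, a pointwise Slater condition is known to yield Lagrange multipliers. We show that convexity is needed only on the atoms of the measure, provided that the condition is imposed on the convexified tangent cones. We also determine exactly when multipliers exist for every objective. This is done for $p>1$ and a class of sets containing all finite unions of closed convex sets, and for $p=1$ and arbitrary closed sets, with polyhedra and boxes, respectively, on the atoms. For pointwise bounds, this settles the question for all exponents and all $\sigma$-finite measures. Finitely many nonlinear equations and inequalities can be added.
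\end{abstract}

\noindent\textbf{MSC:} 49K27, 49J53, 90C46, 90C33

\section{Introduction}

This paper is concerned with Lagrange multipliers for the problem
\begin{equation}\label{eq:P}
\begin{aligned}
\text{Minimize}\quad & f(x)\qquad\text{over } x\in L^p(\mu;\R^k)\\
\text{s.t.}\quad & x(\omega)\in C(\omega)\quad\text{for a.a.\ }\omega\in\Omega,\\
& \dual{g_i}{x}\le a_i\quad (i=1,\dots,n),\qquad \dual{h_j}{x}=b_j\quad (j=1,\dots,m).
\end{aligned}
\end{equation}
The sets $C(\omega)\subset\R^k$ are closed, and they have to be convex only on the atoms of $\mu$. Besides pointwise bounds, this covers complementarity, switching and cardinality constraints. The set $K$ of all functions obeying the pointwise constraint is then typically nonconvex and has no interior points.

For $k=1$ and $C=[x_a,x_b]$, Wachsmuth \cite{W} proved that every local minimizer has multipliers if some feasible point satisfies $x_a<\hat x<x_b$ a.e. He obtained a converse when $p>1$, $\mu$ is nonatomic and $x_a<x_b$, and he also treated nonlinear inequalities. We remove convexity from his multiplier theorem, and we replace its hypothesis by one that is necessary and sufficient.

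Let $\bar x$ be feasible. For $p>1$, let $D(\omega)$ be the closed convex hull of the inner tangent cone to $C(\omega)$ at $\bar x(\omega)$. For $p=1$, let $D(\omega)$ be the closed convex cone generated by $C(\omega)-\bar x(\omega)$. We call $\hat u\in L^p(\mu;\R^k)$ a \emph{Slater direction} if
\[
\hat u(\omega)\in\ri D(\omega)\ \text{ a.e.},\qquad
\dual{g_i}{\hat u}\le0\ \text{ for all active } i,\qquad
\dual{h_j}{\hat u}=0\ \text{ for all } j.
\]
A Slater point $\hat x$ from \cite{W} gives the Slater direction $\hat x-\bar x$. In the nonconvex case, $\hat u$ need not even be tangent to $K$. We look for KKT systems in which the multiplier of the pointwise constraint takes values in the polar cones $D(\omega)^\circ$, and we obtain the following results.
\begin{itemize}
\item A Slater direction guarantees such multipliers (Theorem~\ref{thm:main}). For $p>1$ we use a flatness property of $C(\omega)$, which holds for every closed subset of $\R$ and for every finite union of closed convex sets. For complementarity constraints, the conclusion is strong stationarity. The theorem also contains a weaker multiplier rule which needs no constraint qualification.
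\item Let $p>1$, and let $C(\omega)$ be flat and derivable, e.g., a finite union of closed convex sets, and polyhedral on the atoms. Then multipliers exist for all objectives if and only if there is a Slater direction outside finitely many atoms (Theorem~\ref{thm:p}).
\item Let $p=1$, and let $C(\omega)$ be any closed set which is a box on the atoms. Then multipliers exist for all objectives if and only if one linear combination of the constraints satisfies the pointwise growth condition \eqref{eq:E} below (Theorem~\ref{thm:one}).
\item The same conditions give multiplier rules in the presence of nonlinear equations and inequalities, which need to be differentiable only at $\bar x$ (Theorem~\ref{thm:nonlinear}).
\end{itemize}
All structural hypotheses hold automatically for the problem in \cite{W}. Its complete classification, including $p=1$ and measures with atoms, is given in Corollary~\ref{cor:box}.

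Let us outline the method. The proof in \cite{W} combines polyhedricity with the closedness of a sum of normal cones. Polyhedricity is not available here, so we construct feasible points directly. If there is no multiplier, a compactness argument provides finitely many variations in $K$, a convex combination of which satisfies the linear constraints and decreases the linearized objective. Lyapunov's convexity theorem lets us replace this combination by an element of $K$. For necessity in $L^1$, a diagonal argument shows that a single multiplier has to serve a whole family of objectives.

We now compare with further earlier work. For convex $K$, the sufficiency of a Slater point also follows from the theory of the quasi-relative interior of Borwein and Lewis \cite{BL}; see \cite[Theorem~4.1]{CMNS} for the corresponding normal cone formula in locally convex spaces, and the account of a 1977 paper of Tr\"oltzsch in \cite{W}. Our rule without constraint qualification is a nonconvex version of facial reduction \cite{BW}, which was carried out for the positive cone of $L^p$ in \cite{MSSW}. The use of Lyapunov's theorem in place of convexity is classical for integral functionals and in the proof of the maximum principle, see \cite{IT,BG}. In particular, the sufficiency of a Slater direction for $p=1$ is essentially known. For $p>1$, needle variations give no first-order information about a general Fr\'echet differentiable objective. Tangent and normal cones to the set $K$ alone are studied in \cite{MW,Ev}. The limiting normal cone of a complementarity set in $L^2$ leads only to weak stationarity \cite{MW}, and M-stationarity for a class of problems with infinite-dimensional coupling constraints was proved by other means in \cite{HW}. We are not aware of earlier versions of Theorem~\ref{thm:main} for nonconvex sets and $p>1$, or of the characterizations in Section~\ref{sec:nec} beyond the case treated in \cite{W}.

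\section{Preliminaries}

A \emph{multifunction} is a measurable set-valued map on $\Omega$ with nonempty closed values in $\R^k$. We abbreviate $L^q:=L^q(\mu;\R^k)$ and $\dual{\xi}{x}:=\int_\Omega\xi\cdot x\dmu$. The following hypotheses are in force in Sections 2 to 5.

\begin{assumption}[Standing assumption]
The measure space $(\Omega,\Sigma,\mu)$ is complete and $\sigma$-finite, and $p,p'\in[1,\infty]$ are conjugate exponents. The multifunction $C$ has convex values on the atoms of $\mu$, and $g_i,h_j\in L^{p'}$. We fix a point $\bar x$ in the feasible set $F$ of \eqref{eq:P}.
\end{assumption}

Completing a measure does not change its Lebesgue spaces. We split $\Omega$ into the union $\Oat$ of its countably many atoms and the nonatomic part $\Ona$. Each atom has finite measure, and measurable functions and multifunctions are a.e.\ constant on it. We call a real function on $L^p$ \emph{differentiable at $\bar x$} if it has a Fr\'echet derivative at $\bar x$ which belongs to $L^{p'}$. The last requirement matters only for $p=\infty$. Polars are always formed in the pair $(L^p,L^{p'})$.

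The set of selections in $L^q$ of a multifunction $V$ is denoted by $L^q(V)$. We use the following facts from \cite[Chapter~14]{RW} and \cite[Chapter~8]{AF} without further mention. A multifunction has a Castaing representation, i.e., a sequence of measurable selections which is pointwise dense in it. Intersections, tangent cones, closed convex conic hulls, spans, polars and sets of nearest points preserve measurability.

\subsection{Tangent cones and normal cones}

Let $\Act:=\{i\mid\dual{g_i}{\bar x}=a_i\}$ and $d:=|\Act|+m$. Let $B(\omega)\in\R^{d\times k}$ be the matrix with rows $g_i(\omega)^\top$, $i\in\Act$, and $h_j(\omega)^\top$. We put
\begin{align*}
Au&:=\int_\Omega Bu\dmu, & Q&:=(-\infty,0]^{\Act}\times\{0\}^m,\\
T_P&:=\{u\in L^p\mid Au\in Q\}, & N_P&:=\{B^\top\lambda\mid\lambda\in Q^\circ\}.
\end{align*}
The last two sets are the tangent and the normal cone of the linear constraints, and $N_P^\circ=T_P$. With $U(\omega):=C(\omega)-\bar x(\omega)$, we have $F-\bar x\subset L^p(U)\cap T_P$, and these two sets coincide near the origin.

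For a closed set $S\subset\R^k$ containing $0$, the inner and the Bouligand tangent cone at $0$ are
\[
T^i(S):=\Bigl\{v\Bigm|\lim_{t\searrow0}\tfrac1t\dist(tv,S)=0\Bigr\},\qquad
T(S):=\Bigl\{v\Bigm|\liminf_{t\searrow0}\tfrac1t\dist(tv,S)=0\Bigr\}.
\]

\begin{definition}
The set $S$ is \emph{derivable} if $T^i(S)=T(S)$. It is \emph{flat} if
\[
T^i\bigl(S\cap\spn T^i(S)\bigr)=T^i(S).
\]
\end{definition}

Flatness holds if $\spn T^i(S)$ is $\{0\}$ or $\R^k$, hence always if $k=1$. If $S$ is locally star-shaped at $0$, then all points of $S$ near $0$ belong to the closed cone $T^i(S)$, so $S$ is flat and derivable. This applies to every finite union of closed convex sets.

We will also have to shrink the pointwise constraint in accordance with the linear ones.

\begin{definition}
For a subspace $W\subset\R^d$, let
\[
U_W(\omega):=\{v\in U(\omega)\mid B(\omega)v\in W\}.
\]
Let $D_W(\omega)$ be the closed convex cone generated by $T^i(U_W(\omega))$ if $p>1$, and by $U_W(\omega)$ if $p=1$. We set $\DD_W:=L^p(D_W)$ and $\NN_W:=L^{p'}(D_W^\circ)$. For $W=\R^d$, we write $D$, $\DD$ and $\NN$.
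\end{definition}

Note that $U_W$ is convex on $\Oat$ and that $B(\omega)D_W(\omega)\subset W$. Testing with cut-offs of Castaing selections shows that $\DD_W$ and $\NN_W$ are polar to each other. If $C(\omega)$ is convex, then $D(\omega)$ and $D(\omega)^\circ$ are its usual tangent and normal cone at $\bar x(\omega)$, whatever the value of $p$.

The Fr\'echet normal cone of $F$ at $\bar x$ is the norm-closed convex cone
\[
\NF:=\{\xi\in L^{p'}\mid\dual{\xi}{x-\bar x}\le o(\|x-\bar x\|_p)\text{ for }x\in F\}.
\]
Finally, we recall that a point $y$ of a convex cone $M$ in a Euclidean space satisfies
\begin{equation}\label{eq:ri}
y\in\ri M\quad\Longleftrightarrow\quad\text{every $\nu\in M^\circ$ with $\nu\cdot y=0$ is orthogonal to $M$}.
\end{equation}

\subsection{Variations of the pointwise constraint}

In this subsection, $W\subset\R^d$ is a subspace and $L\colon L^p\to\R^l$ is a linear map with components in $L^{p'}$. The first lemma is a standard consequence of Lyapunov's theorem. It is our substitute for convex combinations.

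\begin{lemma}\label{lem:mix}
Let $u^1,\dots,u^r\in L^p(U_W)$. There is a map $\theta\mapsto u(\theta)\in L^p(U_W)$ on the unit simplex of $\R^r$ such that
\begin{enumerate}
\item[(i)] $Lu(\theta)=\sum_i\theta_iLu^i$,
\item[(ii)] $|u(\theta)|\le\max_i|u^i|$ a.e., and $\|u(\theta)\|_1\le\sum_i\theta_i\|u^i\|_1$ in case $p=1$,
\item[(iii)] if $\theta^j\to\theta$, then a subsequence of $u(\theta^j)$ converges a.e.\ to $u(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Collect in one integrable vector function $\psi$ the integrands of all $Lu^i$, a positive function $w\in L^1(\mu)$ and, if $p=1$, the functions $|u^i|$. By Lyapunov's theorem, the range of a nonatomic finite-dimensional vector measure is convex. Hence each measurable $E\subset\Ona$ has a subset carrying one half of $\int_E\psi\dmu$. Repeated bisection, followed by taking unions for nondyadic $s$, gives an increasing family $(E_s)_{s\in[0,1]}$ with
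\[
E_0=\emptyset,\qquad E_1=\Ona,\qquad\int_{E_s}\psi\dmu=s\int_{\Ona}\psi\dmu.
\]
Put $s_i:=\theta_1+\dots+\theta_i$ and $s_0:=0$. Define $u(\theta):=u^i$ on $E_{s_i}\setminus E_{s_{i-1}}$ and $u(\theta):=\sum_i\theta_iu^i$ on $\Oat$. This is a selection of $U_W$ with properties (i) and (ii). If $\theta^j\to\theta$, then $u(\theta^j)\to u(\theta)$ pointwise on $\Oat$. On $\Ona$, the two functions differ on a set whose $w\mu$-measure is at most $\|w\|_1\sum_i|s_i^j-s_i|\to0$. This implies (iii).
\end{proof}

\begin{definition}
Let $0\in\mathcal S\subset L^p$. We say that $\xi\in L^{p'}$ \emph{ascends on} $\mathcal S$ if there is $c>0$ such that, for every sufficiently small $t>0$, some $u_t\in\mathcal S$ satisfies $\|u_t\|_p\le t$ and $\dual{\xi}{u_t}\ge ct$.
\end{definition}

By rescaling $t$, it suffices to have $\|u_t\|_p=O(t)$. A functional which ascends on $F-\bar x$ does not belong to $\NF$.

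\begin{lemma}\label{lem:ascent}
Every $\zeta\in L^{p'}\setminus\NN_W$ ascends on $L^p(U_W)$.
\end{lemma}

\begin{proof}
Let $V:=T^i(U_W)$ if $p>1$ and $V:=U_W$ if $p=1$. There are a measurable selection $v$ of $V$ and a set $E$ with $0<\mu(E)<\infty$ on which $v$ is bounded and $\zeta\cdot v>0$.

If $p=1$, we apply Lemma~\ref{lem:mix} to $\chi_Ev$ and $0$, with $L=\dual{\zeta}{\cdot}$ and $\theta=(t,1-t)$.

If $p>1$, the measurable functions $\sup_{0<t\le1/j}t^{-1}\dist(tv,U_W)$ tend to zero pointwise as $j\to\infty$. By Egorov's theorem, we may shrink $E$ so that the convergence is uniform on $E$. Let $u_t$ vanish outside $E$, and let it be a measurable selection of the points of $U_W$ nearest to $tv$ on $E$. Then $\|u_t-t\chi_Ev\|_p=o(t)$. Since $\dual{\zeta}{\chi_Ev}>0$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $Y\subset\R^l$ be a subspace, let $R\subsetneq Y$ be a closed convex cone, and let $0\in\mathcal S\subset L^p$ satisfy $L\mathcal S\subset Y$. Suppose that $L^*\ell$ ascends on $\mathcal S$ for every nonzero $\ell\in R^\circ\cap Y$. Then there are $r\ge1$ and $c>0$ such that, for all small $t>0$, one can find $u_t^1,\dots,u_t^r\in\mathcal S$ of norm at most $t$ with
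\[
\{y\in Y\mid|y|\le ct\}\subset\conv\{Lu_t^1,\dots,Lu_t^r\}+R.
\]
\end{lemma}

\begin{proof}
If $\|u_t\|_p\le t$ and $\ell\cdot Lu_t\ge2c_\ell t$, then $\ell'\cdot Lu_t\ge c_\ell t$ whenever $\|L\|\,|\ell'-\ell|\le c_\ell$. The unit vectors of $R^\circ\cap Y$ form a compact set. Therefore we obtain $c>0$ and finitely many families $(u_t^i)$ such that, for all small $t$,
\[
\max_i\,\ell\cdot Lu_t^i\ge ct\qquad\text{for all unit vectors }\ell\in R^\circ\cap Y.
\]
Suppose that $y\in Y$ lies outside the closed convex set $\conv\{Lu_t^i\}+R$. Then there is a unit vector $\ell\in Y$ for which $\ell\cdot y$ exceeds the supremum of $\ell$ over this set. It follows that $\ell\in R^\circ$ and $|y|\ge\ell\cdot y>ct$.
\end{proof}

\section{Linear Constraints}\label{sec:linear}

If $\bar x$ is a local minimizer of \eqref{eq:P} and $f$ is differentiable at $\bar x$, then $-f'(\bar x)\in\NF$. Our aim is therefore the inclusion $\NF\subset\NN+N_P$. In view of Section~\ref{sec:nonlinear}, we establish the stronger property
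\begin{equation}\label{eq:A}
\text{every $\xi\in L^{p'}\setminus(\NN+N_P)$ ascends on $F-\bar x$.}\tag{A}
\end{equation}
We begin with a version in which $\NN$ is replaced by $\NN_W$.

\begin{definition}
A subspace $W\subset\R^d$ is \emph{balanced} if $A\DD_W-(Q\cap W)=W$.
\end{definition}

The inclusion ``$\subset$'' always holds, and the left-hand side grows with $W$. Thus $\{0\}$ is balanced, and so is the sum of two balanced subspaces. In particular, there is a largest balanced subspace.

\begin{lemma}\label{lem:balanced}
If $W$ is balanced, then every $\xi\in L^{p'}\setminus(\NN_W+N_P)$ ascends on $F-\bar x$.
\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma~\ref{lem:cover} for
\[
Lu:=(\dual{\xi}{u},Au),\quad Y:=\R\times W,\quad R:=-\bigl([0,\infty)\times(Q\cap W)\bigr),\quad\mathcal S:=L^p(U_W).
\]
A nonzero $\ell\in R^\circ\cap Y$ has the form $(\ell_0,-\lambda)$ with $\ell_0\ge0$ and $\lambda\in W\cap(Q\cap W)^\circ$. By Lemma~\ref{lem:ascent}, it is enough to exclude that $L^*\ell=\ell_0\xi-B^\top\lambda$ lies in $\NN_W$. Assume that it does.

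If $\ell_0=0$, then $\lambda\cdot(Au-q)\ge0$ for all $u\in\DD_W$ and $q\in Q\cap W$. Since $W$ is balanced and contains $\lambda$, we get $\lambda=0$, contrary to $\ell\ne0$.

If $\ell_0>0$, we use that $Q$ is polyhedral, so that $(Q\cap W)^\circ=Q^\circ+W^\perp$. Write $\lambda=\lambda_1+\lambda_2$ accordingly. Since $B^\top\lambda_2$ is pointwise orthogonal to $D_W$, we obtain $\ell_0\xi-B^\top\lambda_1\in\NN_W$, contrary to the choice of $\xi$.

The conclusion of Lemma~\ref{lem:cover} for $y=(ct,0)$ now provides convex weights $\theta$ with
\[
\sum_i\theta_i\dual{\xi}{u_t^i}\ge ct,\qquad\sum_i\theta_iAu_t^i\in Q.
\]
Lemma~\ref{lem:mix} gives $u_t\in L^p(U)$ with $\dual{\xi}{u_t}\ge ct$, $Au_t\in Q$ and $\|u_t\|_p\le rt$. For small $t$, the point $\bar x+u_t$ is feasible.
\end{proof}

The next lemma is our source of balanced subspaces.

\begin{lemma}\label{lem:lin}
Let $V$ be one of the multifunctions $U$ and $D$. The set
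\[
\Gamma(V):=\{\tau Au-q\mid\tau>0,\ u\in L^p(V),\ q\in Q\}
\]
is a convex cone. Put $W(V):=\Gamma(V)\cap-\Gamma(V)$ and $V_0(\omega):=\{v\in V(\omega)\mid B(\omega)v\in W(V)\}$.
\begin{enumerate}
\item[(i)] If $\tau>0$, $u\in L^p(V)$, $q\in Q$ and $\tau Au-q\in W(V)$, then $u\in L^p(V_0)$ and $q\in W(V)$. In particular, $L^p(V)\cap T_P\subset L^p(V_0)$.
\item[(ii)] For each $u_0\in L^p(V_0)$, there are $\tau>0$ and $u_1\in L^p(V_0)$ with $u_0+\tau u_1\in T_P$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $AL^p(V)$ contains $0$ and is convex; for $V=U$ this is Lemma~\ref{lem:mix}. Hence $\Gamma(V)$ is a convex cone. If a sum of elements of a convex cone lies in its lineality space, then so does each summand. For $E\in\Sigma$, we apply this to
\[
\tau Au-q=\tau A(\chi_Eu)+\tau A(\chi_{\Omega\setminus E}u)+(-q).
\]
We find $q\in W(V)$ and $\int_EBu\dmu\in W(V)$ for all $E$. Thus $Bu\in W(V)$ a.e. For $u\in L^p(V)\cap T_P$, take $\tau=1$ and $q=Au$. This proves (i).

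In (ii), we have $-Au_0\in W(V)\subset\Gamma(V)$, so $-Au_0=\tau Au_1-q$ with $u_1\in L^p(V)$ and $q\in Q$. By (i), $u_1\in L^p(V_0)$.
\end{proof}

\begin{lemma}\label{lem:exact}
Suppose that $p=1$ or that $C$ has convex values. Then $W:=W(U)$ is balanced and
\[
\NF=(F-\bar x)^\circ=\NN_W+N_P.
\]
\end{lemma}

\begin{proof}
In both cases $U_W\subset D_W$. Hence Lemma~\ref{lem:lin}(i) shows that $W\subset A\DD_W-(Q\cap W)$ and $F-\bar x\subset\DD_W\cap T_P$. The second inclusion yields $\NN_W+N_P\subset(F-\bar x)^\circ\subset\NF$. The first one and Lemma~\ref{lem:balanced} yield $\NF\subset\NN_W+N_P$.
\end{proof}

We now introduce the two conditions which allow us to return from $\NN_W$ to $\NN$.

\begin{definition}\label{def:slater}
Let $Z\in\Sigma$. A function $\hat u\in\DD\cap T_P$ is a \emph{Slater direction outside $Z$} if $\hat u(\omega)\in\ri D(\omega)$ for a.a.\ $\omega\notin Z$.

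\emph{Condition} (S) holds if there is a Slater direction outside a finite, possibly empty, union of atoms on which $C$ is polyhedral.

For $p=1$, \emph{condition} (E) holds if there is $\eta\in N_P$ such that, with $W:=W(U)$ and for a.a.\ $\omega$,
\begin{equation}\label{eq:E}
\dist(v,D_W(\omega))\le\eta(\omega)\cdot v\qquad\text{for all }v\in U(\omega).\tag{E}
\end{equation}
\end{definition}

The distance from $v$ to a closed convex cone is the maximum of $\nu\cdot v$ over all $\nu$ in the polar cone with $|\nu|\le1$. Thus the inequality \eqref{eq:E} at the point $\omega$ is equivalent to
\begin{equation}\label{eq:Edual}
\nu-\eta(\omega)\in D(\omega)^\circ\qquad\text{for all }\nu\in D_W(\omega)^\circ\text{ with }|\nu|\le1.
\end{equation}

\begin{lemma}\label{lem:slater}
Property \eqref{eq:A} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $p>1$, the sets $U(\omega)$ are a.e.\ flat, and {\rm(S)} holds.
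\item[(b)] $p=1$, and {\rm(S)} or {\rm(E)} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\hat u$ is a Slater direction outside $Z=\emptyset$. Let $\lambda\in(A\DD)^\circ$ with $\lambda\cdot A\hat u=0$. Then $B^\top\lambda\in\NN$, and consequently $B^\top\lambda\cdot\hat u=0$ a.e. By \eqref{eq:ri}, $B^\top\lambda$ is a.e.\ orthogonal to $D$, so $\lambda$ is orthogonal to $A\DD$. Using \eqref{eq:ri} once more, we get $A\hat u\in\ri A\DD$.

Given $u\in\DD$, we can therefore write $A\hat u-\varepsilon Au=Au'$ with $\varepsilon>0$ and $u'\in\DD$. Since $A\hat u\in Q$, this shows $-Au\in\Gamma(D)$, i.e., $Au\in W:=W(D)$. By Lemma~\ref{lem:lin}(i), $Bu\in W$ a.e. A Castaing representation of $D$ now gives $B(\omega)D(\omega)\subset W$ a.e., whence
\[
U(\omega)\cap\spn D(\omega)\subset U_W(\omega)\subset U(\omega).
\]
For $p=1$, these three sets coincide. For $p>1$, they have the same inner tangent cone by flatness. In both cases $D_W=D$. Lemma~\ref{lem:lin}(i) shows that $W$ is balanced, and Lemma~\ref{lem:balanced} gives \eqref{eq:A}.

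Next, let (S) hold with an exceptional set $Z$. On each atom $E\subset Z$, write $C$ as the solution set of finitely many inequalities $c_l\cdot v\le e_l$. We replace $C$ by $\R^k$ on $E$ and add $\dual{\chi_Ec_l}{x}\le\mu(E)e_l$ to the linear constraints. This does not change $F$. Nor does it change $\NN+N_P$, because the normal cone of a polyhedron is generated by the active vectors $c_l$. For the new data, $\hat u$ is a Slater direction outside $\emptyset$, so the first part applies.

Finally, let $p=1$, $W=W(U)$, and let (E) hold. By \eqref{eq:Edual}, we have $\zeta-\|\zeta\|_\infty\eta\in\NN$ for each $\zeta\in\NN_W$. Thus $\NN_W+N_P\subset\NN+N_P$, and \eqref{eq:A} follows from Lemmas~\ref{lem:balanced} and~\ref{lem:exact}.
\end{proof}

At a local minimizer, $-f'(\bar x)$ cannot ascend on $F-\bar x$. Hence Lemmas~\ref{lem:balanced} and~\ref{lem:slater} prove the multiplier rule.

\begin{theorem}\label{thm:main}
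Let $\bar x$ be a local minimizer of \eqref{eq:P}, and let $f$ be differentiable at $\bar x$. For every balanced subspace $W$, in particular for the largest one, there are $\zeta\in L^{p'}$, $\alpha_i\ge0$ and $\beta_j\in\R$ with
\[
f'(\bar x)+\zeta+\sum_{i\in\Act}\alpha_ig_i+\sum_{j=1}^m\beta_jh_j=0,\qquad\zeta(\omega)\in D_W(\omega)^\circ\ \text{ a.e.}
\]
Suppose in addition that $p>1$, the sets $U(\omega)$ are a.e.\ flat and {\rm(S)} holds, or that $p=1$ and {\rm(S)} or {\rm(E)} holds. Then the multipliers can be chosen such that
\[
\zeta(\omega)\in D(\omega)^\circ\ \text{ a.e.}
\]
\end{theorem}

For $C=[x_a,x_b]$, the last inclusion consists of the usual sign conditions, and we recover the main theorem of \cite{W} by taking $\hat u=\hat x-\bar x$.

\begin{remark}\label{rem:mpcc}
Let $\mu$ be nonatomic, $p>1$ and $C=\{v\in\R^2\mid v_1,v_2\ge0,\ v_1v_2=0\}$. A Slater direction is a function $\hat u\in T_P$ with
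\[
\hat u_2=0\text{ on }\{\bar x_1>0\},\qquad\hat u_1=0\text{ on }\{\bar x_2>0\},\qquad\hat u_1,\hat u_2>0\text{ on }\{\bar x=0\}.
\]
If it exists, Theorem~\ref{thm:main} gives $\zeta_l=0$ on $\{\bar x_l>0\}$, $l=1,2$, and $\zeta_1,\zeta_2\le0$ on $\{\bar x=0\}$. This is strong stationarity, obtained without any linear independence assumption. The finite-dimensional analogue is false, see Section~\ref{sec:ex}.
\end{remark}

\section{Necessity of the conditions}\label{sec:nec}

We say that $\bar x$ has the \emph{multiplier property} if
\[
\NF\subset\NN+N_P.
\]
This is the case if and only if multipliers with $\zeta\in\NN$ exist for every objective which is differentiable at $\bar x$ and has a local minimum over $F$ there. Indeed, for $\xi\in\NF$, the function
\[
\rho(s):=\sup\{\dual{\xi}{x-\bar x}\mid x\in F,\ \|x-\bar x\|_p\le s\}
\]
satisfies $0\le\rho(s)=o(s)$. So $\bar x$ minimizes $f(x):=\rho(\|x-\bar x\|_p)-\dual{\xi}{x-\bar x}$ over $F$, and $f'(\bar x)=-\xi$. In the situation of Lemma~\ref{lem:exact}, linear objectives suffice.

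The first lemma adapts the unboundedness argument of \cite[Section~4]{W} to measures with atoms.

\begin{lemma}\label{lem:atoms}
Let $p>1$, $Z\in\Sigma$ and $0\le b\in L^{p'}(\mu)$. Suppose that every $\varphi\in L^{p'}(\mu)$ is a.e.\ on $Z$ bounded above by a multiple of $b$. Then $Z$ is, up to a null set, a finite union of atoms.
\end{lemma}

\begin{proof}
A positive $\varphi$ shows that $b>0$ a.e.\ on $Z$. If the assertion fails, $Z$ contains infinitely many disjoint sets $E_j$ of positive measure. Since $p'<\infty$, we may pass to a subsequence with $\|\chi_{E_j}b\|_{p'}\le2^{-j}$. Then $\varphi:=\sum_jj\chi_{E_j}b$ violates the hypothesis.
\end{proof}

For $p<\infty$, the next lemma is essentially contained in \cite{MW}.

\begin{lemma}\label{lem:frechet}
If $p>1$ and $U(\omega)$ is a.e.\ derivable, then $\NN+N_P\subset\NF$.
\end{lemma}

\begin{proof}
Clearly $N_P\subset\NF$. For $\zeta\in\NN$ and $s>0$, put
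\[
\varepsilon_s(\omega):=\sup\bigl(\{0\}\cup\{\zeta(\omega)\cdot v/|v|\mid v\in U(\omega),\ 0<|v|<s\}\bigr).
\]
This function is measurable, as one sees from a Castaing representation, and $\varepsilon_s\le|\zeta|$. Since $T(U(\omega))\subset D(\omega)$, it tends to zero a.e.\ as $s\searrow0$, hence also in $L^{p'}(\mu)$. For $u\in L^p(U)$, we have
\[
\dual{\zeta}{u}\le\bigl(\|\varepsilon_s\|_{p'}+\|\chi_{\{|u|\ge s\}}\zeta\|_{p'}\bigr)\|u\|_p.
\]
For fixed $s$, the measure of $\{|u|\ge s\}$ tends to zero with $\|u\|_p$, and so does the second term in the bracket. Thus $\zeta\in\NF$.
\end{proof}

\begin{theorem}\label{thm:p}
Let $p>1$, and let $U(\omega)$ be a.e.\ derivable. If $\bar x$ has the multiplier property, then there is a Slater direction outside a finite union of atoms.

If, moreover, $U(\omega)$ is a.e.\ flat and $C$ is polyhedral on the atoms, then the multiplier property, the identity $\NF=\NN+N_P$, property \eqref{eq:A} and condition {\rm(S)} are equivalent.
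\end{theorem}

\begin{proof}
Assume the multiplier property. By Lemma~\ref{lem:frechet}, $\NN+N_P=\NF$ is closed. Since $L^p$ is the dual space of $L^{p'}$, the bipolar theorem gives
\begin{equation}\label{eq:bipolar}
\NN+N_P=(\DD\cap T_P)^\circ.
\end{equation}
We use Lemma~\ref{lem:lin} with $V=D$ and put $Z:=\{V_0\ne D\}$. Take a Castaing representation $(v_j)$ of the cones $V_0$ and a positive $w\in L^p(\mu)$. By \eqref{eq:ri}, the function $u_0:=w\sum_j2^{-j}v_j/(1+|v_j|)$ takes values in $\ri V_0$. So does the function $\hat u:=u_0+\tau u_1\in T_P$ from Lemma~\ref{lem:lin}(ii). Thus $\hat u$ is a Slater direction outside $Z$.

It remains to show that $Z$ is a finite union of atoms. Choose a measurable selection $v$ of $D$ with $Bv\notin W(D)$ on $Z$. There we have $v\notin\spn V_0$. On $Z$, let $e$ be the normalized orthogonal projection of $v$ onto $V_0^\perp$, and put $e:=0$ elsewhere.

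Let $\varphi\in L^{p'}(\mu)$. By Lemma~\ref{lem:lin}(i), $\varphi e$ annihilates $\DD\cap T_P$. Hence \eqref{eq:bipolar} gives $\varphi e=\zeta+B^\top\lambda$ with $\zeta\in\NN$ and $\lambda\in Q^\circ$. In
\[
0=\dual{\varphi e}{\hat u}=\dual{\zeta}{\hat u}+\lambda\cdot A\hat u,
\]
both summands are nonpositive. Therefore $\zeta\cdot\hat u=0$ a.e., and \eqref{eq:ri} shows that $\zeta$ is a.e.\ orthogonal to $V_0$. On $Z$, it follows that $\zeta\cdot e$ is a positive multiple of $\zeta\cdot v\le0$. Consequently,
\[
\varphi=\zeta\cdot e+\lambda\cdot Be\le|\lambda|\,|B|\qquad\text{a.e.\ on }Z.
\]
Lemma~\ref{lem:atoms} with $b=|B|$ proves the first assertion. The second one follows from the first and Lemmas~\ref{lem:slater} and~\ref{lem:frechet}.
\end{proof}

For $p=1$, no regularity of the sets $C(\omega)$ is needed on $\Ona$. By a \emph{box} we mean a product of closed, possibly unbounded, intervals.

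\begin{theorem}\label{thm:one}
Let $p=1$, and let $C$ be a box on each atom. Then the multiplier property, the identity $\NF=\NN+N_P$, property \eqref{eq:A} and condition {\rm(E)} are equivalent.
\end{theorem}

\begin{proof}
Since $U\subset D$, we have $\NN+N_P\subset\NF$. In view of Lemma~\ref{lem:slater}, we only have to show that the multiplier property fails if (E) fails. Put $W:=W(U)$. By Lemma~\ref{lem:exact}, it suffices to construct $\xi\in\NN_W\setminus(\NN+N_P)$.

\emph{The atoms.} On an atom, $Bv\in\Gamma(U)$ for every $v\in U$. Since $W$ is the lineality space of $\Gamma(U)$, the set $U_W$ is a face of the box $U$, and it contains $0$. Hence $U_W=\{v\in U\mid v_l=0\text{ for }l\in J\}$ for some index set $J$, where $0$ is an endpoint of the $l$-th interval for each $l\in J$. For $l\in J$, choose $\sigma_l\in\{\pm1\}$ with $\sigma_lv_l\ge0$ on $U$, and put $\sigma_l:=0$ otherwise. This defines a bounded measurable function $\sigma$ on $\Oat$ with
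\[
\sigma\in D_W^\circ,\qquad\dist(v,D_W)\le\sum_{l\in J}|v_l|=\sigma\cdot v\quad\text{for all }v\in U.
\]
Let
\[
\Lambda:=\{\lambda\in Q^\circ\mid\sigma-B^\top\lambda\in D^\circ\text{ a.e.\ on }\Oat\}.
\]
For $\lambda\in\Lambda$, the function $\eta=B^\top\lambda$ satisfies the inequality \eqref{eq:E} a.e.\ on $\Oat$.

\emph{The nonatomic part.} Since (E) fails, each $\eta=B^\top\lambda$ with $\lambda\in\Lambda$ violates \eqref{eq:Edual} on a subset of $\Ona$ of positive measure. A Castaing representation provides a measurable selection $\nu_\lambda$ of $D_W^\circ$ with $|\nu_\lambda|\le1$, a number $\varepsilon_\lambda>0$ and a set $E_\lambda\subset\Ona$ of positive measure such that
\[
\dist(\nu_\lambda-B^\top\lambda,D^\circ)\ge\varepsilon_\lambda\qquad\text{on }E_\lambda.
\]
As $B$ is essentially bounded, $\lambda$ has an open neighborhood $O_\lambda$ with
\begin{equation}\label{eq:bad}
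\nu_\lambda-B^\top\lambda'\notin D^\circ\quad\text{a.e.\ on }E_\lambda,\qquad\text{for all }\lambda'\in O_\lambda.
\end{equation}
At most countably many of these neighborhoods, say $O_{\lambda_j}$, cover $\Lambda$. By nonatomicity, we can choose sets $E_j'\subset E_{\lambda_j}$ of finite positive measure with $\mu(E_{j+1}')\le\mu(E_j')/3$. The sets $E_j:=E_j'\setminus\bigcup_{i>j}E_i'$ are disjoint, and $\mu(E_j)\ge\mu(E_j')/2>0$.

Define $\xi:=\sigma$ on $\Oat$, $\xi:=\nu_{\lambda_j}$ on $E_j$, and $\xi:=0$ elsewhere. Then $\xi\in\NN_W$. Suppose that $\xi-B^\top\lambda\in\NN$ for some $\lambda\in Q^\circ$. The values on $\Oat$ show that $\lambda\in\Lambda$. Thus $\lambda\in O_{\lambda_j}$ for some $j$, and \eqref{eq:bad} gives a contradiction on $E_j$.
\end{proof}

We finally specialize to the problem of \cite{W}. Let $k=1$ and $C=[x_a,x_b]\cap\R$ with measurable $x_a,x_b\colon\Omega\to[-\infty,\infty]$. Let $Z_a$ be the largest measurable subset of $\{x_a<x_b\}$, up to null sets, on which every feasible point equals $x_a$ a.e. Define $Z_b$ in the same way with $x_b$. Let $I$ be the set of those linear inequalities which are active at every feasible point.

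\begin{corollary}\label{cor:box}
For pointwise bounds, either all feasible points have the multiplier property or none has. The first alternative occurs if and only if
\begin{enumerate}
\item[(a)] in case $p>1$: the set $Z_a\cup Z_b$ is, up to a null set, a finite union of atoms;
\item[(b)] in case $p=1$: some $\eta=\sum_{i\in I}\alpha_ig_i+\sum_j\beta_jh_j$ with $\alpha_i\ge0$ satisfies, almost everywhere,
\[
\eta\ge1\text{ on }Z_a,\qquad\eta\le-1\text{ on }Z_b,\qquad\eta=0\text{ on }\{x_a<x_b\}\setminus(Z_a\cup Z_b).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Since (a) and (b) do not involve $\bar x$, it is enough to prove the equivalence at $\bar x$. Let $W:=W(U)$ and regard $B(\omega)$ as a vector in $\R^d$. Put $Z:=\{x_a<x_b\}\cap\{B\notin W\}$ and $\Omega_1:=\{x_a<x_b\}\setminus Z$. Then $U_W=\{0\}$ on $Z$ and $U_W=U$ elsewhere.

By Lemma~\ref{lem:lin}(i), all feasible points equal $\bar x$ on $Z$. If $\pm u\in L^p(U)$, then $Au\in W$, and the same lemma gives $u=0$ on $Z$. Hence $\bar x$ attains one of the bounds a.e.\ on $Z$. On the other hand, choose $u_0\in L^p(U_W)$ with $x_a<\bar x+u_0<x_b$ on $\Omega_1$, and take $\tau$ and $u_1$ from Lemma~\ref{lem:lin}(ii). For small $\varepsilon>0$, the point $\hat x:=\bar x+\varepsilon(u_0+\tau u_1)$ is feasible and satisfies $x_a<\hat x<x_b$ on $\Omega_1$. Thus $Z=Z_a\cup Z_b$. We set $\sigma:=\chi_{Z_a}-\chi_{Z_b}$.

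Let $p>1$. Since $\hat x-\bar x$ is a Slater direction outside $Z$, (a) implies (S), and Lemma~\ref{lem:slater} applies. Conversely, $\varphi\sigma\in\NF$ for each $\varphi\in L^{p'}(\mu)$. A representation $\varphi\sigma=\zeta+B^\top\lambda$ with $\zeta\in\NN$ implies $\varphi\le|\lambda|\,|B|$ on $Z$, because $\sigma\zeta\le0$. So the multiplier property and Lemma~\ref{lem:atoms} give (a).

Let $p=1$. Condition (E) asks for $\eta=\sum_{i\in\Act}\alpha_ig_i+\sum_j\beta_jh_j$ with $\alpha_i\ge0$, $-\eta\in\NN$ and $\sigma\eta\ge1$ on $Z$. The function in (b) has these properties. Conversely, such an $\eta$ satisfies
\[
0\le\dual{\eta}{x-\bar x}=\sum_{i\in\Act}\alpha_i(\dual{g_i}{x}-a_i)\le0\qquad\text{for all }x\in F.
\]
Hence $\alpha_i=0$ for $i\notin I$. The choice $x=\hat x$ and \eqref{eq:ri} give $\eta=0$ on $\Omega_1$. Thus (b) is equivalent to (E), and Theorem~\ref{thm:one} completes the proof.
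\end{proof}

\section{Nonlinear Constraints}\label{sec:nonlinear}

We now turn to the problem
\begin{equation}\label{eq:NP}
\text{Minimize } f(x)\quad\text{s.t.}\quad x\in F,\quad G(x)\le0,\quad H(x)=0,
\end{equation}
where $G\colon L^p\to\R^{n'}$ and $H\colon L^p\to\R^{m'}$. The function $f$ and the components of $G$ and $H$ are assumed to be differentiable at $\bar x$. On some ball around $\bar x$, we require $H$ to be continuous if $p<\infty$, and sequentially continuous with respect to a.e.\ convergence if $p=\infty$. We write $\mathcal B:=\{i\mid G_i(\bar x)=0\}$.

The linear constraints may be degenerate, so it is essential that the nontriviality statement below does not involve their multipliers. The equations are handled by Brouwer's theorem, as in Halkin \cite{Ha}.

\begin{theorem}\label{thm:nonlinear}
Let $\bar x$ be a local minimizer of \eqref{eq:NP}. Suppose that \eqref{eq:A} holds, for instance by Lemma~\ref{lem:slater}. Then there are $\zeta\in\NN$, $\alpha_i\ge0$, $\beta_j\in\R$ and a nonzero vector $(\gamma_0,\gamma,\delta)\in[0,\infty)\times[0,\infty)^{\mathcal B}\times\R^{m'}$ with
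\[
\gamma_0f'(\bar x)+\zeta+\sum_{i\in\Act}\alpha_ig_i+\sum_{j=1}^m\beta_jh_j+\sum_{i\in\mathcal B}\gamma_iG_i'(\bar x)+\sum_{j=1}^{m'}\delta_jH_j'(\bar x)=0.
\]
One can take $\gamma_0=1$ if
\begin{equation}\label{eq:CQ}
\bigl\{(G_{\mathcal B}'(\bar x)u+s,\ H'(\bar x)u)\bigm|u\in\DD\cap T_P,\ s\in[0,\infty)^{\mathcal B}\bigr\}=\R^{\mathcal B}\times\R^{m'}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi:=(f-f(\bar x),G_{\mathcal B})$ and $L:=(\Phi'(\bar x),H'(\bar x))$. Let $Y:=\R^{1+|\mathcal B|}\times\R^{m'}$ and $R:=[0,\infty)^{1+|\mathcal B|}\times\{0\}$. Assume that the first assertion is false. This means that $L^*\ell\notin\NN+N_P$ for each nonzero $\ell\in R^\circ$. By \eqref{eq:A}, Lemma~\ref{lem:cover} applies with $\mathcal S=F-\bar x$ and provides $r$, $c$ and $u_t^1,\dots,u_t^r$.

Fix $\kappa>0$ and a simplex $\Delta\subset\R^{m'}$ with $0$ in its interior such that $|(-\kappa\mathbf 1,z)|\le c$ for all $z\in\Delta$. Here $\mathbf 1=(1,\dots,1)$, and $\Delta$ is a point if $m'=0$. For small $t$ and each vertex $z$ of $\Delta$, there are convex weights $\theta(z)$, depending on $t$, with
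\[
\sum_i\theta_i(z)\Phi'(\bar x)u_t^i\le-\kappa t\mathbf 1,\qquad\sum_i\theta_i(z)H'(\bar x)u_t^i=tz.
\]
We extend $\theta$ affinely to $\Delta$, which preserves both relations. Lemma~\ref{lem:mix}, applied to the map $(L,A)$, turns the weights $\theta(z)$ into functions $u_t(z)\in L^p(U)\cap T_P$ with $\|u_t(z)\|_p\le rt$. For small $t$, the points $x_t(z):=\bar x+u_t(z)$ belong to $F$. By differentiability,
\[
\Phi(x_t(z))\le-\kappa t\mathbf 1+o(t),\qquad H(x_t(z))=tz+o(t),
\]
uniformly in $z\in\Delta$.

For fixed small $t$, the map $z\mapsto H(x_t(z))$ is continuous by Lemma~\ref{lem:mix}(ii) and (iii), where dominated convergence is used if $p<\infty$. Hence $z\mapsto z-H(x_t(z))/t$ maps $\Delta$ continuously into itself, and it has a fixed point $z_t$. The point $x_t(z_t)$ satisfies $H=0$ and $\Phi<0$. It also satisfies the inactive inequalities, since $G$ is continuous at $\bar x$. As $x_t(z_t)\to\bar x$, this contradicts local optimality.

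If $\gamma_0=0$, the multiplier equation and $\NN+N_P\subset(\DD\cap T_P)^\circ$ show that $(\gamma,\delta)$ is nonnegative on the left-hand side of \eqref{eq:CQ}. Under \eqref{eq:CQ}, this forces $(\gamma,\delta)=0$, which is impossible.
\end{proof}

For $m'=0$, condition \eqref{eq:CQ} holds as soon as some $u\in\DD\cap T_P$ satisfies $G_i'(\bar x)u<0$ for all $i\in\mathcal B$. Thus the multiplier rule of \cite[Section~5]{W} is a special case. Without $G$ and $H$, the first assertion reduces to the multiplier property. In the settings of Theorems~\ref{thm:p} and~\ref{thm:one} in which the equivalences hold, it is therefore valid for all $f$, $G$ and $H$ if and only if (S) or (E), respectively, is satisfied.

\section{Counterexamples}\label{sec:ex}

We conclude with examples which delimit the results. Except in the first one, $\Omega=(0,1)$ carries the Lebesgue measure. In all of them $\bar x=0$.

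\paragraph{Convexity on the atoms is needed.}
We use the example of Scheel and Scholtes \cite{SS}. Let $\Omega$ be a single atom and $C=\{v\in\R^3\mid v_1,v_2\ge0,\ v_1v_2=0\}$. The origin minimizes $f(v)=v_1+v_2-v_3$ subject to $v\in C$, $v_3\le4v_1$ and $v_3\le4v_2$, and $(1,1,0)$ is a Slater direction. But $f$ is negative at $(1,1,4)\in\DD\cap T_P$, so $-f'(0)\notin\NN+N_P$.

\paragraph{Flatness cannot be dropped from Theorem~\ref{thm:main}.}
Let $p=2$ and $C=\{(s,s^2)\mid s\in\R\}$, with the constraint $\int x_2\dmu=0$. Then $D=\R\times\{0\}$, and $\hat u=0$ is a Slater direction. However, $F=\{0\}$, and the objective $\int x_1\dmu$ has no multipliers with $\zeta\in\NN$.

\paragraph{The inner cone cannot be replaced by the Bouligand cone.}
Let $p=2$ and $C=\{0\}\cup\{(-1)^j/j!\mid j\ge1\}$, with the constraint $\int x\dmu=0$. Since $T(C)=\R$, the modified theorem would assert that $\NF$ consists of constants. Fix $\varepsilon\in(0,1)$, and let $x\in F$ have a small norm $t>0$. The interval $[\varepsilon t,t/\varepsilon]$ contains at most one of the numbers $1/j!$, so one of $x^+$ and $x^-$ takes no values in it. The integral of this function is at most $\varepsilon t+(\varepsilon/t)\|x\|_2^2=2\varepsilon t$. As $x^+$ and $x^-$ have equal integrals, $\|x\|_1\le4\varepsilon\|x\|_2$. Hence $\NF$ contains all of $L^\infty$.

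\paragraph{Derivability cannot be dropped from Theorem~\ref{thm:p}.}
Let $p=2$ and $C=[0,1]\cup\{-2^{-j}\mid j\ge1\}$, again with $\int x\dmu=0$. Here $D=[0,\infty)$, so there is no Slater direction. The functions $2^{-j}(\chi_{E_1}-\chi_{E_2})$ are feasible for all disjoint sets $E_1$, $E_2$ of equal measure. Hence every $\xi\in\NF$ is constant, and the multiplier property holds.

\paragraph{The exponent $p=1$ is different.}
Let $C=\{-1\}\cup[0,1]$, with $\int x\dmu=0$. For $p=1$, we have $D=\R$, and $\hat u=0$ is a Slater direction. For $p>1$, we have $D=[0,\infty)$, and the multiplier property fails by Theorem~\ref{thm:p}. A Slater point for the convex hull of $C$ is therefore not sufficient if $p>1$.

Finally, let $C=[0,\infty)$, with the constraint $\int gx\dmu\le0$ for a bounded function $g>0$. Then $F=\{0\}$ and $Z_a=\Omega$. By Corollary~\ref{cor:box}, the multiplier property fails for all $p>1$, whereas for $p=1$ it holds precisely if $\operatorname{ess\,inf}g>0$. For $g=1$, these are the constraints of the counterexample in \cite[Section~6]{W}. In $L^1$ they admit multipliers for every objective, although there is no Slater point.

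\end{document}
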